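# Weighted Model Integration over Unbounded Horizons: Subpolynomial Cost for Bounded Semi-algebraic Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) can analyze a stochastic process by unrolling it, but every step adds variables to the integral. We study the cost of a guaranteed error $\epsilon$ when the number of steps is unbounded. Fix a Markov chain on a box in $\mathbb R^d$ with a bounded semi-algebraic transition density, and fix a semi-algebraic target. We show that the probability of ever reaching the target can be computed deterministically in time $\exp(O(\sqrt{\log(1/\epsilon)}))$. This grows more slowly than every positive power of $1/\epsilon$. No continuity, mixing or termination assumption is needed. We also show that, under the Exponential Time Hypothesis, the square root cannot be replaced by a smaller power. The lower bound holds for one fixed piecewise constant density in dimension three, and for one fixed random walk with i.i.d. jumps in dimension six.

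## 1 Introduction

Weighted model integration [Belle *et al.*, 2015] reduces probabilistic inference to integrating a weight function over the solutions of an arithmetic formula. Recently, [Akshay *et al.*, 2025] gave a WMI algorithm with guaranteed error for semi-algebraic weights and domains, based on box subdivision and linear programming. Among their motivations are probabilistic programs and Lévy flights, where one asks whether a forager finds food or a price crosses a threshold.

Such questions often have no fixed horizon, and the answer is then an infinite sum of integrals of growing dimension. One can unroll the process, but subdivision becomes exponentially more expensive as variables are added. One can instead put a grid on the state space, at a cost polynomial in $1/\epsilon$. By contrast, the volume of a single fixed compact basic semi-algebraic set costs only a polynomial in $\log(1/\epsilon)$ [Lairez *et al.*, 2019]. We ask where loops lie between these two rates.

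**Our contributions.** Write $\epsilon=2^{-p}$. We consider Markov chains on a box whose transition density is semi-algebraic and bounded, or more generally has a uniformly bounded $L^{1+\eta}$ norm for some $\eta>0$.

1. For every fixed chain of this kind, in any dimension, unbounded-horizon hitting probabilities can be computed in time $2^{O(\sqrt p)}$ (Theorem 1). To our knowledge, no earlier method achieves $2^{o(p)}$ on this class.
2. A finite horizon $T$ costs $2^{O(\sqrt{p+\log T})}$. Here the chain may be part of the input, provided the dimension, $\eta$, and the number and degrees of its polynomials are fixed. The extra factor is polynomial in the bit size and the density bound.
3. Under the Exponential Time Hypothesis (ETH), time $2^{o(\sqrt p/\log^2p)}$ is impossible for a fixed chain in dimension three, and for a fixed random walk in dimension six (Theorem 2).

The algorithm uses a coarse grid, with $2^{O(\sqrt p)}$ cells, and corrects it with about $\sqrt p$ steps of memory. Each step of memory gains $\sqrt p$ bits. The corrections are WMI instances in $O(\sqrt p)$ variables, which we solve by integrating a differential equation.

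**Related Works.** Grid abstractions of continuous Markov chains [Abate *et al.*, 2010] and their higher-order versions [Soudjani and Abate, 2012] converge at polynomial rates that depend on the smoothness of the density. Analytic data allow time polynomial in $p$ [Braverman *et al.*, 2012], but guards and uniform samples destroy analyticity. Interval methods [Beutner *et al.*, 2022] and supermartingale certificates [Chatterjee *et al.*, 2022] apply to more general programs, without a comparable bound on cost. Exact message passing for WMI is polynomial on trees of bounded diameter [Zeng *et al.*, 2020], which excludes long chains.

Several of our ingredients are borrowed. The memory identity is the projection method of [Zwanzig, 1960], in the discrete form of [Cerrillo and Cao, 2014]. Volumes were computed through Picard–Fuchs equations in [Lairez *et al.*, 2019; Ramesh and Weiss, 2026]. The bit complexity bound of Lairez *et al.* is for a fixed set, so we prove the bound in growing dimension that we need. That proof combines Griffiths–Dwork reduction by linear algebra [Bostan *et al.*, 2013], deformation from a Fermat hypersurface [Sertöz, 2019], and an estimate from Hodge theory. The lower bound uses the encoding of stacks by reals [Moore, 1990], the verification of a guessed run one stack at a time [Book and Greibach, 1970], and the idea of reading combinatorial information from a high derivative of a volume [Dyer and Frieze, 1988].

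## 2 Preliminaries

**Semi-algebraic Sets and Functions.** A *predicate* is a Boolean combination of inequalities $f>0$ and $f\ge0$, where each $f$ is an integer polynomial. As in [Akshay *et al.*, 2025], a weight $w\geq 0$ is given by a predicate for $\{(x,z):w(x)>z\}$.

**Semi-algebraic Chains.** Let $X=[0,1]^d$. A *chain* consists of a semi-algebraic target $G\subseteq X$ and a semi-algebraic function $K:X\times X\to\mathbb R_{\ge0}$ with $\int_XK(x,y)\,dy\le1$ for all $x$. From $x$, the chain moves to $y$ with density $K(x,y)$, and it aborts with the remaining probability. Let $h_T(x)$ be the probability of visiting $G$ within $T$ steps from $x$, and let $h(x)=\lim_T h_T(x)$.

**Problem Statement.** Given a rational point $x$ and an integer $p\ge1$, compute $h(x)$ or $h_T(x)$ to within $2^{-p}$. Running times count bit operations.

**Assumption: Density Bound.** There are a rational $\eta>0$ and an integer $B\ge1$ such that
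$$\int_XK(x,y)^{1+\eta}\,dy\le B\qquad\text{for all }x\in X.\tag{1}$$
If $K\le B$, this holds with $\eta=1$. The assumption also permits poles such as $|x-y|^{-1/2}$.

**Assumption: Fixed Format.** The predicates for $K$ and $G$ use $s$ polynomials in total, of degree at most $e$. We treat the *format* $(d,s,e,\eta)$ as constant. We write $\tau$ for a bound on the bit size of the coefficients and of $x$.

**Example 1** (Barrier crossing). *A price follows $P_{t+1}=P_t+\Delta P_t$ while it stays in $[a,b]$. The jumps are Cauchy or truncated Cauchy, with a law that switches at finitely many price levels. Assume that the densities are semi-algebraic sub-probability densities, as in the definition above. After the change of variable $y\mapsto y/(1+|y|)$ and a rescaling, the transition density is bounded on $[0,1]^2$. The probability of exceeding $b$ before falling below $a$ or aborting is then a value of $h$.*

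A normalizing constant such as $1/\pi$ is not an integer coefficient. For a finite horizon it can be rounded down to $O(p+\log T)$ significant bits, which Theorem 1(a) below allows at polynomial cost.

## 3 Algorithm

We first compute $h_T(x)$, and we may assume $x\notin G$. There are three steps:

1. ***Step 1. Coarse Grid.*** We choose a grid such that one transition almost erases the position within a cell.
2. ***Step 2. Finite Memory.*** We derive a recurrence for the cell-to-cell probabilities and truncate it to $k$ terms.
3. ***Step 3. Short Integrals.*** We obtain its coefficients from unrollings of length at most $k$.

**Step 1. Coarse Grid.** Add two states, $\mathsf{in}$ and $\mathsf{out}$, to $X$. For a bounded measurable function $f$ on the enlarged space, define
$$Af(y)=\int_{X\setminus G}K(y,y')f(y')\,dy'+f(\mathsf{out})\int_GK(y,y')\,dy'\qquad(y\in X).$$
Set $Af(\mathsf{in})=Af(x)$ and $Af(\mathsf{out})=f(\mathsf{out})$. Then $h_T(x)=A^T\mathbf 1_{\mathsf{out}}(\mathsf{in})$. All operator norms in this section refer to the supremum norm, so $\|A\|\le1$.

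Partition $X$ into $m^d$ equal cubes, and regard each new state as a cell of its own. Let $\Pi$ replace a function by its average on each cell, and let $R=A(I-\Pi)$.

**Lemma 1.** *Let $0<\theta\le1/2$, $H=\lceil(4B/\theta)^{1/\eta}\rceil$ and $m=\lceil2Hdse/\theta\rceil$. Then $\|R\|\le\theta$.*

*Proof.* Fix $y\in X$ and put $a=K(y,\cdot)\mathbf 1_{X\setminus G}$. Since $\Pi$ is symmetric, $Rf(y)=\int_X(a-\Pi a)f$. It suffices to show that $\|a-\Pi a\|_1\le\theta$. Write
$$a=(a-H)_++\int_0^H\mathbf 1_{E_z}\,dz,\qquad E_z=\{a>z\}.$$
By (1), the first term has $L^1$ norm at most $BH^{-\eta}\le\theta/4$. It therefore contributes at most $\theta/2$.

On an axis-parallel line, membership in $E_z$ changes at no more than $se$ points. If $\Pi_i$ averages in coordinate $i$ only, it follows that $\|(I-\Pi_i)\mathbf 1_{E_z}\|_1\le se/m$. Each $\Pi_i$ is an $L^1$ contraction and $\Pi=\Pi_1\cdots\Pi_d$. Telescoping gives $\|(I-\Pi)\mathbf 1_{E_z}\|_1\le dse/m$. Hence the second term contributes at most $Hdse/m\le\theta/2$. ∎

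**Step 2. Finite Memory.** Define matrices indexed by cells:
$$M_t=\Pi A^t\Pi,\qquad W_j=\Pi R^{j-1}A\Pi.$$
The entry $M_t(C,C')$ is the probability of being in $C'$ after $t$ steps from a uniform point of $C$. In particular, $h_T(x)=M_T(\mathsf{in},\mathsf{out})$. We have $M_0=I$, $\|M_t\|\le1$ and $\|W_j\|\le\theta^{j-1}$.

**Lemma 2.** *For $t\ge1$,*
$$M_t=\sum_{j=1}^tW_jM_{t-j}.\tag{2}$$
*Suppose that $\sum_j\|\widetilde W_j-W_j\|\le\gamma\le1/(2T)$. Define $\widetilde M_t$ by $\widetilde M_0=I$ and recurrence (2) with coefficients $\widetilde W_j$. Then $\|\widetilde M_t\|\le2$ and $\|\widetilde M_t-M_t\|\le2T\gamma$ for all $t\le T$.*

*Proof.* Expand $A^t=(A\Pi+R)^t$ according to the first factor $A\Pi$:
$$A^t=\sum_{j=1}^tR^{j-1}A\Pi A^{t-j}+R^t.$$
Multiplying by $\Pi$ on both sides and using $R\Pi=0$ gives (2).

As formal generating functions, $M=(I-W)^{-1}$ and $\widetilde M=(I-\widetilde W)^{-1}$. Thus $\widetilde M-M=M(\widetilde W-W)\widetilde M$. Comparing coefficients gives
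$$\|\widetilde M_t-M_t\|\le T\gamma\max_{i<t}\|\widetilde M_i\|.$$
Both bounds follow by induction. ∎

The usual grid abstraction keeps only $W_1$. Keeping $W_1,\dots,W_k$ discards terms of total norm at most $2\theta^k$. By (2), these $k$ matrices are determined by $M_1,\dots,M_k$.

**Step 3. Short Integrals.** We use the following bound, which is proved in the Appendix.

**Proposition 3.** *Fix $e$. Let $S\subseteq[0,1]^n$ be defined by a table of permitted sign vectors of $s$ integer polynomials of degree at most $e$ with $\tau$-bit coefficients. Then $\operatorname{vol}(S)$ can be computed to within $2^{-p}$ in time $2^{O(n+s)}(\tau+p)^{O(1)}$.*

Suppose we want $M_1,\dots,M_k$ to within $\iota$ in norm. Choose an integer $H'\geq(2kB/\iota)^{1/\eta}$ of bit size $O(\log(kB/\iota))$, and replace $K$ by $\min(K,H')$. By (1), this changes each $M_j$ by at most $\iota/2$. For cubes $C,C'$, the new entry $M_j(C,C')$ equals $m^d(H')^j$ times the volume of
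$$\Bigl\{(y_0,\dots,y_j,z)\in X^{j+1}\times[0,1]^j:\ y_0\in C,\ y_j\in C',\ \bigwedge_{i=1}^j\bigl(y_i\notin G\wedge K(y_{i-1},y_i)>H'z_i\bigr)\Bigr\}.$$
For the row $\mathsf{in}$, substitute $y_0=x$ and omit the factor $m^d$. For the column $\mathsf{out}$, sum over the time of first entry into $G$. The remaining entries are $0$ or $1$.

Each of these sets has $O(k)$ variables and $O(k)$ polynomials of bounded degree. By Proposition 3, the total time is
$$m^{2d}\,2^{O(k)}\bigl(\tau+\log(mB/\iota)\bigr)^{O(1)}.\tag{3}$$

**Algorithm 1** Hitting Probability within Horizon $T$

1. Set $\gamma=2^{-p}/(4T)$, $k=\lceil\sqrt{\log_2(4/\gamma)}\rceil$, $\theta=2^{-k}$ and $\iota=4^{-k-1}\gamma$.
2. Build the grid of Lemma 1.
3. Compute $\widehat M_j$ with $\|\widehat M_j-M_j\|\le\iota$ for $1\le j\le k$.
4. For $t=1,\dots,k$, set $\widetilde W_t=\widehat M_t-\sum_{j=1}^{t-1}\widetilde W_j\widehat M_{t-j}$. Set $\widetilde W_t=0$ for $t>k$.
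5. Compute $\widetilde M_T$ to within $2^{-p-1}$ by repeated squaring of the block companion matrix of the recurrence.
6. Return its $(\mathsf{in},\mathsf{out})$ entry.

**Correctness and Running Time.**

**Theorem 1** (Upper bound). *Consider chains of a fixed format that satisfy (1).*

*(a) Given the chain, $B$, $x$, $p$, and $T\ge1$ in binary, Algorithm 1 computes $h_T(x)$ to within $2^{-p}$ in time*
$$(B\tau)^{O(1)}\,2^{O(\sqrt{p+\log T})}.$$

*(b) Suppose we are given a bound $\Theta\ge1$ on the expected number of steps before the chain hits $G$ or aborts. Then $h(x)$ can be computed within the same bounds, with $\Theta$ in place of $T$.*

*(c) For every fixed chain, with no termination assumption, $h(x)$ can be computed to within $2^{-p}$ in time $\tau^{O(1)}2^{O(\sqrt p)}$. Here the algorithm and the constants depend on the chain.*

*Proof.* (a) Let $\varepsilon_t=\|\widetilde W_t-W_t\|$. For $t\le k$, line 4 and (2) give $\varepsilon_t\le t\iota+2\sum_{j<t}\varepsilon_j$. By induction, $\varepsilon_t\le4^t\iota$. Hence
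$$\sum_t\varepsilon_t\le4^{k+1}\iota/3+2\cdot2^{-k^2}\le\gamma.$$
Lemma 2 gives $\|\widetilde M_T-M_T\|\le2^{-p-1}$, which proves correctness.

It remains to control rounding in line 5. Consider a solution of the truncated recurrence with initial vectors $v_0,v_{-1},\dots,v_{1-k}$ of norm at most one. With $\widetilde M_t=0$ for $t<0$, it equals
$$v_t=\widetilde M_tv_0+\sum_{i=1}^{k-1}\widetilde M_{t-i}\sum_{j=i+1}^k\widetilde W_jv_{i-j}.$$
Since $\sum_j\|\widetilde W_j\|\le3$, all powers of the companion matrix up to $T$ have norm at most $6k$. Each of the $O(\log T)$ multiplications thus amplifies errors by $O(k)$. It is enough to keep $O(p+\log m+(1+\log T)\log k)$ bits.

Finally, $m=(B2^k)^{O(1)}$ and $p+\log T=O(k^2)$. The time bound follows from (3).

(b) Markov's inequality gives $0\le h(x)-h_T(x)\le\Theta/T$. Apply (a) with precision $p+1$ and $T=\lceil2^{p+1}\Theta\rceil$.

(c) Let $A_0f(y)=\int_{X\setminus G}K(y,y')f(y')\,dy'$ and $g(y)=\int_GK(y,y')\,dy'$. Outside $G$ we have $h-h_T=\sum_{t\ge T}A_0^tg$.

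By Lemma 1, $A_0$ is a norm limit of the finite-rank operators $A_0\Pi$, so it is compact. The bounded complex measurable functions therefore split into two invariant subspaces. The first is finite-dimensional, and its eigenvalues have modulus at least one. On the second, the spectral radius is less than one. Write $g=g_1+g_2$ accordingly.

Since $\sum_tA_0^tg\le1$, we have $A_0^tg\to0$ pointwise. Thus $A_0^tg_1\to0$ pointwise, and hence in norm by finite dimension. This forces $g_1=0$. So $\|A_0^tg\|$ decays geometrically, and (a) applies with $T=O(p)$. ∎

## 4 Hardness Results

Lemma 1 says that noise quickly destroys fine information about the state. We now show that enough of it survives: a computation of length $\ell$ leaves a trace of size $2^{-O(\ell^2)}$ in $h$.

**Three-stack Machines.** Such a machine has a finite nondeterministic control and three stacks over $\{0,\dots,b-1\}$. A transition is enabled by a control state and the three top symbols. It changes the state and replaces each top symbol by a word of length at most two.

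**Lemma 4.** *For each nondeterministic multitape Turing machine $\mathcal M$, there is a three-stack machine with the following property. Given an input $w$ and a bound $t\ge|w|$ on the running time of $\mathcal M$, one can compute in time $t^{O(1)}$ an integer $\ell=O(t)$ and an initial configuration with stacks of length $\ell+1$. No run from it has more than $\ell$ steps, and a run is in the accepting state exactly when it has made $\ell$ steps. Such a run exists if and only if $\mathcal M$ accepts $w$.*

*Proof.* Split each tape at its head. This gives a machine $\mathcal M'$ with a constant number $r$ of stacks. We can arrange that $\mathcal M'$ reads $w$, padded to length $t'=O(t)$, at one letter per step, and idles after accepting.

Put the padded input on stack 1. Put end markers on all three stacks, below their contents, with arbitrary filler underneath. In a first pass, pop the input and push a guessed transition of $\mathcal M'$ for each letter onto stack 2. The control checks the letters, the succession of states, and final acceptance.

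Then make two passes for each stack of $\mathcal M'$. The first returns the guessed transitions to stack 1 and places a fresh bottom marker on stack 3. The second moves them to stack 2 while replaying that stack of $\mathcal M'$ on stack 3. A failed check leaves no transition enabled.

Every pass takes $t'+1$ steps. Accept and halt after the last pass, so that $\ell=(2r+1)(t'+1)$. ∎

**A Chain in Dimension Three.** Associate with a word the open interval of reals whose base-$b$ expansion starts with it. A triple of words then gives a box in $(0,1)^3$. For a transition $\alpha$, let $C_\alpha$ be the box of its top symbols. Let $\phi_\alpha$ be the coordinatewise increasing affine map from $C_\alpha$ onto the box of its replacement words. Its slopes lie in $\{1/b,1,b\}$.

The states are pairs $(q,x)$, where $q$ is a control state and $x\in(0,1)^3$. The density from $(q,x)$ to $(q',y)$ is
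$$c\sum_{\alpha:\,q\to q'}\mathbf 1[x\in C_\alpha]\,\mathbf 1[y<\phi_\alpha(x)].$$
Inequalities are coordinatewise, and $1/c$ is twice the number of transitions. The target consists of the states with accepting control. Placing the cubes side by side and rescaling gives a chain on $[0,1]^3$. Its density is bounded and constant on finitely many rational polyhedra. It aborts with probability at least $1/2$ at every step.

Write $h_q(x)=h(q,x)$ and $\mathcal D=\partial_1\partial_2\partial_3$. For non-accepting $q$,
$$h_q(x)=c\sum_{q'}\sum_{\alpha:\,q\to q'}\mathbf 1[x\in C_\alpha]\int_{0<y<\phi_\alpha(x)}h_{q'}(y)\,dy.$$
On the box of any triple of top symbols, $h_q$ is therefore continuous. In the sense of distributions it satisfies
$$\mathcal Dh_q=c\sum_{\text{enabled }\alpha:\,q\to q'}\det(\phi_\alpha)\;h_{q'}\circ\phi_\alpha,\tag{4}$$
where $\det$ denotes the determinant of the linear part.

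**Lemma 5.** *Whether $\mathcal M$ accepts $w$ can be decided in time $\ell^{O(1)}$ from the values of $h$ at $O(\ell^3)$ rational points of bit size $O(\ell)$, each given to $O(\ell^2)$ bits.*

*Proof.* Let $q_0$ and $U$ be the control state and the box of the initial configuration. For a run $\rho$, let $q(\rho)$ be its last state and $\phi_\rho$ the composition of its maps. A step shortens a stack by at most one symbol. Thus, throughout a run, $\phi_\rho(U)$ lies in the box of the current top symbols.

By the chain rule, $\mathcal D(f\circ\phi_\rho)=\det(\phi_\rho)\,(\mathcal Df)\circ\phi_\rho$. Induction using (4) gives, on $U$ and for $j\le\ell$,
$$\mathcal D^jh_{q_0}=\sum_{|\rho|=j}\omega_\rho\;h_{q(\rho)}\circ\phi_\rho,\qquad\omega_\rho\ge(cb^{-3\ell})^j.$$
For $j=\ell$, all the runs are accepting, so $h_{q(\rho)}=1$. Hence $\mathcal D^\ell h_{q_0}$ is a constant $Z$ on $U$. If $\mathcal M$ rejects, then $Z=0$. Otherwise $Z\ge(cb^{-3\ell})^\ell$.

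Let $\delta=b^{-\ell-1}/(\ell+2)$. Let $x_0$ be the lower corner of $U$ shifted by $(\delta,\delta,\delta)$. The forward difference $\nabla_i$ with step $\delta$ equals $\delta\partial_i$ followed by averaging along a segment. Consequently,
$$(\nabla_1\nabla_2\nabla_3)^\ell h_{q_0}(x_0)=\delta^{3\ell}Z.$$
This holds as an identity of distributions near $x_0$, and hence pointwise by continuity.

The left side is a linear combination of $(\ell+1)^3$ values, whose coefficients have total absolute value $8^\ell$. The right side is either zero or at least $2^{-O(\ell^2)}$. ∎

**A Random Walk in Dimension Six.** We next make the jumps independent of the position. Use coordinates $(u,v)\in\mathbb R^3\times\mathbb R^3$. Introduce one *site* for each control state and one for each transition:
$$O_q=\{0<u<v<\mathbf 1\},\qquad O_\alpha=\{u\in C_\alpha,\ 0<v<\phi_\alpha(u)\}.$$
Number the sites $1,2,\dots$, and translate site $i$ by $o_i=(10^i,0,\dots,0)$. For each transition $\alpha:q\to q'$, take two boxes of jumps:
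$$o_\alpha-o_q+(-1,0)^3\times(-1,1)^3,\qquad o_{q'}-o_\alpha+(-1,1)^3\times(-1,0)^3.$$
The jumps are i.i.d. and uniform on the union of these boxes. Let $c'$ be their density there. The walk aborts when it lands outside all sites, and its target is the accepting site. After rescaling, this is a chain with bounded density.

Suppose that a jump from the box at $o_j-o_i$ leads from site $i'$ to site $j'$. Then $10^{i'}+10^j$ and $10^i+10^{j'}$ differ by less than two, so they are equal. Since $i\ne j$, we get $i'=i$ and $j'=j$. Thus each box of jumps connects only its intended pair of sites.

It follows that the hitting probability is a function $H_q(u)$ on $O_q$ and a function $H_\alpha(v)$ on $O_\alpha$. For non-accepting $q$, and for $\alpha$ ending in $q'$,
$$H_q(u)=c'\sum_{\alpha\text{ from }q}\ \int_{u'\in C_\alpha,\ u'<u}\ \int_{0<v'<\phi_\alpha(u')}H_\alpha(v')\,dv'\,du',$$
$$H_\alpha(v)=c'\int_{0<v'<v}\ \int_{0<u'<v'}H_{q'}(u')\,du'\,dv'.$$
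On each box of top symbols, differentiation gives
$$\mathcal D^4H_q=(c')^2\sum_{\text{enabled }\alpha:\,q\to q'}\det(\phi_\alpha)^3\;H_{q'}\circ\phi_\alpha.$$
The proof of Lemma 5 now applies with $\mathcal D^4$ in place of $\mathcal D$. Use differences of order $4\ell$, step $b^{-\ell-1}/(4\ell+2)$, and starting points $(u,(\mathbf 1+u)/2)$. The weights of accepting runs are again at least $2^{-O(\ell^2)}$. Hence Lemma 5 also holds for the walk.

**Theorem 2** (Lower bound). *There are a fixed chain in dimension three with bounded piecewise constant density, and a fixed random walk in dimension six of the above form, each with the following properties. Computing $h(x)$ to within $2^{-p}$, for $p$ in unary and $x$ of bit size at most $p$, is NP-hard under Turing reductions. Unless ETH fails, it cannot be done in time $2^{o(\sqrt p/\log^2p)}$.*

*Moreover, if every fixed chain of one of these two kinds admitted time $2^{o(\sqrt p)}$, then $\mathrm{NTIME}(n)\subseteq\mathrm{DTIME}(2^{o(n)})$.*

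*Proof.* ETH implies that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [Impagliazzo *et al.*, 2001]. A nondeterministic multitape machine accepts the satisfiable instances in time $O(n\log^2n)$. It guesses a value for each occurrence of a variable and checks the clauses. It then merge-sorts the $O(n)$ records, of $O(\log n)$ bits each, to check consistency.

Apply Lemmas 4 and 5 to this machine. They reduce 3-SAT to polynomially many evaluations with $p=\Theta(n^2\log^4n)$, for which $\sqrt p/\log^2p=O(n)$. This proves the first two claims. For the last, apply the lemmas to a linear-time machine, with $p=\Theta(n^2)$. ∎

**Remark.** Some assumption on the noise is needed in Theorem 1. Consider the loop that picks a transition $\alpha$ uniformly, applies $\phi_\alpha$ exactly if $\alpha$ is enabled, and aborts otherwise. This loop has no density. Its acceptance probability is either zero or at least $2^{-O(\ell)}$, so ETH rules out even time $2^{o(p/\log^2p)}$.

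## Conclusion

For a fixed chain on a box with bounded semi-algebraic density, $p$ bits of a hitting probability can be computed in time $2^{O(\sqrt p)}$. Under ETH, the worst case over this class is $2^{p^{1/2+o(1)}}$. The algorithm has large constants, and we have not implemented it. We leave open the complexity in dimensions one and two, and the removal of the logarithmic factor from the ETH bound.

## Appendix: Proof of Proposition 3

Notation in this appendix is local. Call a quantity *moderate* if it is at most $(2^{n+s}(\tau+p))^C$, where $C$ depends only on $e$. The letter $L$ denotes a moderate quantity that may increase from line to line. We must show that the running time is moderate.

### A.1 Reduction to Rational Integrals

Assume $e\ge2$. Discard zero polynomials and add the polynomials $x_i(1-x_i)$. Add copies of the constant $1$ until the list $g_1,\dots,g_s$ makes $\nu=n+s+1$ even and at least four. Fourier expansion on $\{\pm1\}^s$ gives, almost everywhere on $\mathbb R^n$,
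$$\mathbf 1_S=\sum_{J\subseteq[s]}c_J\prod_{i\in J}\operatorname{sign}g_i,\qquad|c_J|\le1.$$

For a fixed $J$, replace $g_i$ by $1$ when $i\notin J$. For a positive integer $\lambda$, put
$$P=\lambda+|x|^2+\sum_i(g_i(x)y_i)^2,\qquad I_J=\int_{\mathbb R^{n+s}}\frac{\prod_ig_i}{P^\nu}\,dx\,dy.$$
The substitution $v_i=g_iy_i$ shows that $I_J$ converges absolutely, and that
$$\sum_Jc_JI_J=\frac{\pi^{s/2}\,\Gamma(\nu-s/2)}{\Gamma(\nu)}\int_S(\lambda+|x|^2)^{s/2-\nu}\,dx.$$
The last integral is $\lambda^{s/2-\nu}(\operatorname{vol}S+O(n\nu/\lambda))$. So we can choose $\lambda$ of moderate bit size, and it suffices to compute each $I_J$ to a moderate number of bits.

Let $D=2e+2$ and $\Phi=1+\sum x_i^D+\sum y_i^D$. Replacing $P$ by $P+\Phi/u$, with $u>0$, changes $I_J$ by at most
$$\int(1+|x|^2+|v|^2)^{-\nu}\min\bigl(1,\nu\Phi(x,v/g)/u\bigr)\,dx\,dv.\tag{5}$$

To bound this, note that for a nonzero integer polynomial $g$ of degree at most $e$, and $0<\kappa\le1$,
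$$\operatorname{vol}\{x\in[-R,R]^n:|g(x)|<\kappa^e\}\le2e\kappa(2R)^{n-1}.$$
This follows by induction on $n$. If $g$ has degree $j$ in $x_n$, apply the induction hypothesis to its leading coefficient, with degree bound $e-j$. Wherever that coefficient has modulus at least $\kappa^{e-j}$, the coordinate $x_n$ must lie within $\kappa$ of one of $j$ roots.

Split (5) into the complement of $[-R,R]^{\nu-1}$, the part of this cube where some $|g_i|<\kappa^e$, and the rest. This gives the bound
$$O(1/R)+2se\kappa(2R)^{\nu-2}+\nu^2(2R)^{\nu-1}(R/\kappa^e)^D/u.$$
Choosing $R$, $\kappa$ and $u_0$ in this order, all of moderate bit size, makes the error small enough for every $u\ge u_0$.

Now homogenize in variables $z_0,\dots,z_{\nu-1}$. Take $P$ and $\Phi$ to degree $D$, and take $\prod g_i$ to a form $N$ of degree $\nu D-\nu$. Let $F_u=\Phi+uP$, and let $\Omega=\sum_i(-1)^iz_i\,dz_0\wedge\cdots\widehat{dz_i}\cdots\wedge dz_{\nu-1}$. Since $D$ and $\nu$ are even, the perturbed integral is $u^\nu/2$ times
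$$\int_{\mathbb S^{\nu-1}}\frac{N\,\Omega}{F_u^\nu},\tag{6}$$
where $\mathbb S^{\nu-1}$ is the real unit sphere. Here $\Phi=\sum z_i^D$, and $P\ge0$ on $\mathbb R^\nu$. So $F_u$ has no zero on this sphere when $\operatorname{Re}u\ge0$.

### A.2 A Differential System

Let $X_u=\{F_u=0\}\subset\mathbb P^{\nu-1}(\mathbb C)$. Let $V_k$ be the space of forms of degree $kD-\nu$. For $H\in V_k$, write $[H]_k$ for the class of $H\Omega/F_u^k$. Call a monomial *reduced* if all its exponents are at most $D-2$.

We use the following facts for smooth $X_u$ [Griffiths, 1969]. The classes $[H]_k$ with $k<\nu$ span $H^{\nu-1}(\mathbb P^{\nu-1}\setminus X_u)$. The residue identifies this space with the primitive cohomology $H^{\nu-2}_{\rm prim}(X_u)$. Its dimension $r$ is the number of reduced monomials in $V_1,\dots,V_{\nu-1}$. Finally,
$$\Bigl[\sum_iH_i\,\partial_iF_u\Bigr]_k=\frac1{k-1}\Bigl[\sum_i\partial_iH_i\Bigr]_{k-1}\qquad(k\ge2).\tag{7}$$

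For $k\le\nu$, define a linear map $\Lambda_k(u)$ on $V_k$. It fixes the reduced monomials. Write any other monomial as $z^az_i^{D-1}$ with $i$ least, and send it to $z^a\partial_iF_u$. The dimension of $V_k$ is $2^{O(\nu)}$, and $\Lambda_k(0)$ is diagonal with entries $1$ and $D$. Hence
$$\Delta(u)=(1+u)\prod_k\det\Lambda_k(u)$$
is an integer polynomial of moderate degree and bit size, with $\Delta(0)\ne0$. Let $\Sigma$ be its set of roots, and let $\delta(u)=\operatorname{dist}(u,\Sigma)\le1+|u|$.

The space $V_\nu$ contains no reduced monomial. By Cramer's rule, $\Delta(u)z_i^{\nu D-\nu}$ is therefore a combination of the $\partial_jF_u$, with polynomial coefficients of moderate degree and bit size. Evaluating at a complex unit vector, with $|z_i|$ largest, gives
$$|\nabla F_u(z)|\ge|\Delta(u)|\,(2+|u|)^{-L}\qquad(|z|=1).\tag{8}$$
In particular, $X_u$ is smooth for $u\notin\Sigma$.

Let $e_a=[z^a]_k$, where $z^a\in V_k$ ranges over the reduced monomials. Applying $\Lambda_k^{-1}$ and (7) for $k=\nu,\nu-1,\dots$ expresses every class in terms of the $e_a$. The process ends because every monomial in $V_1$ is reduced. So the $e_a$ form a basis for $u\notin\Sigma$.

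The vector $Y(u)=(\int_{\mathbb S^{\nu-1}}e_a)_a$ is holomorphic near the half-plane $\operatorname{Re}u\ge0$. Reducing $\partial_ue_a=-k[z^aP]_{k+1}$ gives
$$\Delta(u)Y'(u)=C(u)Y(u).\tag{9}$$
Likewise, (6) equals $c(u)\cdot Y(u)/\Delta(u)$. The entries of $C$ and $c$ are polynomials over $\mathbb Q$ of moderate degree and bit size, and linear algebra computes them in moderate time.

Put $b_i=(a_i+1)/D\in(0,1)$. Evaluating $\int z^a\exp(-\Phi)\,dz$ in polar coordinates gives
$$Y_a(0)=\frac D{(k-1)!}\prod_i\frac{2\,\Gamma(b_i)}D$$
when all $a_i$ are even, and $Y_a(0)=0$ otherwise. The finitely many Gamma values involved are computable in polynomial time.

### A.3 Growth of Solutions

The coefficients of (9) may be as large as $2^L$, so Grönwall's inequality is too weak to control numerical error. We need a bound that uses the geometric origin of the system. Let $U(u',u)$ be its solution matrix with $U(u,u)=I$, and put $\Xi(u)=2+|u|+1/\delta(u)$.

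**Lemma 6.** *If $u\notin\Sigma$ and $|u'-u|\le\delta(u)/2$, then $\|U(u',u)\|\le\Xi(u)^L$.*

*Proof.* Give $H^{\nu-2}_{\rm prim}(X_u)$ its Hodge norm. This is the $L^2$ norm of the harmonic representative for the Fubini–Study metric, and so is at most the $L^2$ norm of any representative. In an orthonormal basis, the cup product has a unitary matrix.

*(i) Flat classes vary slowly.* We use Simpson's basic estimate, in the form given in [Sabbah and Schnell, 2022, §16]. For a polarized variation of Hodge structure of rank $r$ on $0<|t|<1$, the Higgs field $\vartheta$ satisfies
$$\|\vartheta_{\partial/\partial t}\|\le\frac{\binom{r+1}3^{1/2}}{2\,|t|\,\bigl|\log|t|\bigr|}.$$
Apply it to the punctured disc with centre $u+\delta(u)/4$ and radius $\delta(u)/2$. This gives $\|\vartheta_{\partial/\partial u}\|=O(r^{3/2}/\delta(u))$ at every $u\notin\Sigma$. The flat connection is a metric connection plus $\vartheta+\vartheta^*$. Hence the norm of a flat class changes by a factor of at most $\exp(O(r^{3/2}))\le2^L$ between $u$ and $u'$.

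*(ii) The basis vectors are not too long.* Let $E=\{z\in\mathbb C^\nu:|z|=1,\ F_u(z)=0\}$, which is a circle bundle over $X_u$. Define
$$\psi(z)=z+\rho\,\frac{\overline{\nabla F_u(z)}}{|\nabla F_u(z)|^2},\qquad\rho=|\Delta(u)|^2(2+|u|)^{-L}.$$
For a sufficiently large moderate $L$, inequality (8) and Taylor's formula give, on $E$,
$$\rho\le1,\qquad|F_u(\psi)-\rho|\le\rho/2,\qquad|\psi|\le2,\qquad\|d\psi\|\le2.$$
The same bounds hold for every smaller positive $\rho$.

In projective space, $\psi$ maps each fibre of $E$ to a loop that winds $\pm D$ times around $X_u$. The residue is integration over the circles of a small tube, divided by $2\pi i$. By homotopy in $\rho$, the residue of $e_a$ is therefore represented by $\pm(2\pi iD)^{-1}$ times the fibre integral of $\psi^*(z^a\Omega/F_u^k)$. This form has pointwise norm at most $2^L\rho^{-\nu}$. Since $X_u$ has volume $D\pi^{\nu-2}/(\nu-2)!$, we obtain
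$$\|e_a(u)\|\le(2+|u|)^L\,|\Delta(u)|^{-2\nu}.\tag{10}$$

*(iii) At $u=0$ they are not too short.* The group of diagonal matrices of $D$-th roots of unity acts isometrically on the Fermat hypersurface $X_0$. The $e_a(0)$ are eigenvectors with distinct characters. So they are orthogonal, and each has pure Hodge type.

After scaling by a root of unity, the affine part of $X_0$ is $\sum_{i\ge1}z_i^D=1$. Let $\sigma$ be its non-negative real part, and let $\zeta_i$ multiply coordinate $i$ by $\exp(2\pi\sqrt{-1}/D)$. Pham's cycle is $\gamma=\prod_{i\ge1}(1-\zeta_i)\sigma$. It is primitive. Its intersection numbers with its translates are, up to sign, the coefficients of $\prod_{i\geq0}(1-\zeta_i)$ in the group ring modulo scalars [Pham, 1965; Looijenga, 2010, Corollary 2.2]. Their absolute values are thus at most $2^\nu$.

Identify $\gamma$ with its Poincaré dual. Each eigencomponent $\gamma_\chi$ has pure type, so $\|\gamma_\chi\|^2=|\int\gamma_\chi\wedge\overline{\gamma_\chi}|$. This integral is an average of intersection numbers multiplied by roots of unity. Consequently $\|\gamma\|^2\le2^\nu r$.

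To obtain the period of $e_a$, evaluate Dirichlet's integral of $\prod_{i\geq1}z_i^{a_i}$ over $\{z\ge0,\ \sum_{i\ge1}z_i^D\le t\}$, and differentiate $k$ times at $t=1$. Using $\sum_{i\ge1}b_i=k-b_0$, we get
$$\Bigl|\int_\gamma e_a\Bigr|=\frac1{(k-1)!\,\Gamma(1-b_0)}\prod_{i\ge1}\frac{2\sin(\pi b_i)\,\Gamma(b_i)}D\ge2^{-L}.$$
By Cauchy–Schwarz, $\|e_a(0)\|\ge2^{-L}$.

*(iv) The basis stays well conditioned.* Let $q(u)=\det(\int_{X_u}e_a\wedge e_{a'})_{a,a'}$. This function is holomorphic and nonzero outside $\Sigma$. Its modulus is the determinant of the Hermitian Gram matrix of the basis.

By (10) and Hadamard's inequality, $|\Delta^{4\nu r}q|\le(2+|u|)^L$. So $\Delta^{4\nu r}q$ extends to a polynomial of moderate degree, all of whose roots lie in $\Sigma$:
$$\Delta(u)^{4\nu r}q(u)=\Delta(0)^{4\nu r}q(0)\prod_j(1-u/u_j),\qquad u_j\in\Sigma.$$
We have $|\Delta(0)|\ge1$ and $|u_j|\le2^L$, and (iii) gives $|q(0)|\ge2^{-L}$. Hence $|q(u)|\ge\Xi(u)^{-L}$. Also $|\Delta(u)|\ge\Xi(u)^{-L}$. Together with (10), these bounds place all eigenvalues of the Gram matrix between $\Xi(u)^{-L}$ and $\Xi(u)^L$.

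Every local solution of (9) has the form $(\int_{X_u}\xi\wedge e_a)_a$ for a flat class $\xi$. Its Euclidean norm therefore agrees with $\|\xi\|$ up to a factor $\Xi(u)^L$. Apply this at $u$ and at $u'$, and use (i). ∎

### A.4 Numerical Integration

Choose an integer $u_*\ge u_0$ of moderate bit size with $\Delta(u_*)\ne0$. Root separation gives a dyadic number $\beta\ge2^{-L}$ such that distinct roots of $u(u-u_*)\Delta(u)$ are at least $4\beta$ apart. Non-real roots come in conjugate pairs, so they lie at least $2\beta$ from the real axis. The polygonal path
$$0,\quad i\beta,\quad u_*+i\beta,\quad u_*$$
therefore stays at distance at least $\beta$ from $\Sigma$. It also lies in $\operatorname{Re}u\ge0$, so continuation along it carries $Y(0)$ to $Y(u_*)$.

Approximate the roots of $\Delta$, which takes moderate time. Subdivide the path at dyadic points of moderate bit size. Use steps of length between $\delta(u)/8$ and $\delta(u)/4$, allowing a shorter last step on each side. The number of steps is
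$$O\Bigl(1+\int\frac{|du|}{\delta(u)}\Bigr)=O\bigl(\deg\Delta\cdot\log(u_*/\beta)\bigr),$$
which is moderate.

By Lemma 6, each step has a transition matrix of norm at most $2^L$. By Cauchy's estimate, $j$ terms of its Taylor series leave an error of at most $2^{L-j}$. These terms can be computed exactly from (9), in time polynomial in $j$ and $L$.

A product of moderately many such matrices amplifies errors by at most $2^L$. A moderate number of terms and bits therefore gives $Y(u_*)$, and hence (6), to the required accuracy. Summing over the $2^s$ sets $J$ proves Proposition 3. ∎

## References

[Abate *et al.*, 2010] A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini. Approximate model checking of stochastic hybrid systems. *European Journal of Control*, 16(6), 2010.

[Akshay *et al.*, 2025] S. Akshay, S. Chakraborty, S. Farokhnia, A. Goharshady, H. J. Motwani, and Đ. Žikelić. LP-based weighted model integration over non-linear real arithmetic. In *IJCAI*, 2025.

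[Belle *et al.*, 2015] V. Belle, A. Passerini, and G. Van den Broeck. Probabilistic inference in hybrid domains by weighted model integration. In *IJCAI*, 2015.

[Beutner *et al.*, 2022] R. Beutner, C.-H. L. Ong, and F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. In *PLDI*, 2022.

[Book and Greibach, 1970] R. V. Book and S. A. Greibach. Quasi-realtime languages. *Mathematical Systems Theory*, 4, 1970.

[Bostan *et al.*, 2013] A. Bostan, P. Lairez, and B. Salvy. Creative telescoping for rational functions using the Griffiths–Dwork method. In *ISSAC*, 2013.

[Braverman *et al.*, 2012] M. Braverman, A. Grigo, and C. Rojas. Noise vs computational intractability in dynamics. In *ITCS*, 2012.

[Cerrillo and Cao, 2014] J. Cerrillo and J. Cao. Non-Markovian dynamical maps: numerical processing of open quantum trajectories. *Physical Review Letters*, 112, 2014.

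[Chatterjee *et al.*, 2022] K. Chatterjee, A. K. Goharshady, T. Meggendorfer, and Đ. Žikelić. Sound and complete certificates for quantitative termination analysis of probabilistic programs. In *CAV*, 2022.

[Dyer and Frieze, 1988] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17(5), 1988.

[Griffiths, 1969] P. A. Griffiths. On the periods of certain rational integrals I, II. *Annals of Mathematics*, 90, 1969.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Lairez *et al.*, 2019] P. Lairez, M. Mezzarobba, and M. Safey El Din. Computing the volume of compact semi-algebraic sets. In *ISSAC*, 2019.

[Looijenga, 2010] E. Looijenga. Fermat varieties and the periods of some hypersurfaces. arXiv:1005.1733, 2010.

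[Moore, 1990] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

[Pham, 1965] F. Pham. Formules de Picard–Lefschetz généralisées et ramification des intégrales. *Bulletin de la Société Mathématique de France*, 93, 1965.

[Ramesh and Weiss, 2026] L. Ramesh and N. Weiss. Exact volumes of semi-algebraic convex bodies. arXiv:2602.04707, 2026.

[Sabbah and Schnell, 2022] C. Sabbah and C. Schnell. Degenerating complex variations of Hodge structure in dimension one. arXiv:2206.08166, 2022.

[Sertöz, 2019] E. C. Sertöz. Computing periods of hypersurfaces. *Mathematics of Computation*, 88, 2019.

[Soudjani and Abate, 2012] S. Esmaeil Zadeh Soudjani and A. Abate. Higher-order approximations for verification of stochastic hybrid systems. In *ATVA*, 2012.

[Zeng *et al.*, 2020] Z. Zeng, P. Morettin, F. Yan, A. Vergari, and G. Van den Broeck. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. In *ICML*, 2020.

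[Zwanzig, 1960] R. Zwanzig. Ensemble method in the theory of irreversibility. *Journal of Chemical Physics*, 33, 1960.
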